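# A SHORT CONVERGENCE PROOF FOR THE PHILLIPS–ROSEN ALGORITHM FOR CONCAVE QUADRATIC GLOBAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

The parallel branch and bound algorithm of Phillips and Rosen minimizes a concave quadratic function, in separable form, over a nonempty polytope. A short proof is given of their main theorem: for every positive tolerance, the algorithm stops with a solution within that tolerance. In suitable units, branching divides a fixed box into cells whose edges all have length at least one, so the volume of that box bounds the number of bisections. The argument needs no model of a worst case tree, and it applies to runs with elimination and pruning under any parallel schedule. Two supplementary sections express the count in terms of the tolerance and bound the number of linear programs.

*Key words*: Global minimization, concave quadratic programming, branch and bound, finite convergence.

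## 1. Introduction

We are concerned with the problem

$$(\mathrm{SQ})\qquad \psi^*=\min_{(x,y)\in\Omega}\psi(x,y),\qquad \psi(x,y)=\varphi(x)+d^ty,\qquad \varphi(x)=\sum_{i=1}^n q_i(x_i),$$

where $q_i(x_i)=c_ix_i-\frac12\lambda_ix_i^2$, each $\lambda_i>0$, and $\Omega\subset\mathbb R^n\times\mathbb R^k$ is a nonempty polytope on which $x\ge0$. Any concave quadratic problem over a polytope takes this form after diagonalization and translation, with the directions of zero curvature included in $y$.

Let $\beta_i=\max_\Omega x_i$ and $R_x=\prod_i[0,\beta_i]$. We assume that some $\beta_i$ is positive, since otherwise the first underestimating linear program solves SQ. Let $\Delta\varphi>0$ be the larger of two ranges: that of $\varphi$ on $R_x$ and that of $d^ty$ on $\Omega$.

Phillips and Rosen (1988, Theorem 4) showed that, for any $\varepsilon>0$, their algorithm finds in finitely many steps a feasible point $v$ with $\psi(v)-\psi^*\le\varepsilon\Delta\varphi$. Their proof rests on three preliminary theorems, which justify elimination, the lower bounds and the final output. It then takes a run without elimination or pruning as the worst case. The tree of that run is treated as complete, with congruent boxes on each level. Its depth is estimated one coordinate at a time, and the rounded estimates are combined into a count of subproblems.

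The proof given here replaces the analysis of the tree by one comparison of volumes. Put

$$b_i=\left(\frac{n\lambda_i\beta_i^2}{2\varepsilon\Delta\varphi}\right)^{1/2},\qquad P=\prod_{i=1}^n\max\{1,b_i\}.$$

In suitable units, the bisections cut a box of volume $P$ into cells of volume at least one, so there are at most $P-1$ bisections. This is the bound $\prod_i b_i-1$ of Phillips and Rosen when all $b_i\ge1$. The truncation at one is needed in general, because their expression can be negative.

Elimination and pruning do not change the cells, so no worst case has to be identified. The three preliminary theorems are replaced by following one optimal point through the run. A few further lines show that the elimination loop inside a subproblem ends, a question that does not arise in runs without elimination.

The ingredients are classical. Kalantari and Rosen (1987) used linear envelopes on parallelepipeds in a closely related algorithm. Following an optimal point is the usual way to justify branch and bound; see Horst and Tuy (1996), where convergence is derived from exhaustiveness of the subdivision. Formula (1) below and its error bound are familiar from Rosen and Pardalos (1986) and from the $\alpha$BB underestimator of Maranas and Floudas (1994).

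Counting by packing or volume is also standard. For Lipschitz optimization, see Perevozchikov (1990), Munos (2011), and Bachoc, Cesari and Gerchinovitz (2021). Rashwan (2026) notes a volume count in monotonic optimization. The methods of Vavasis (1992) and Del Pia (2018) fix a mesh in advance, which makes counting immediate, but they are different algorithms with a different measure of relative error. The contribution here is to apply the volume count to the branching cells, in units that give the bound of Phillips and Rosen directly, and to control the elimination loop.

Sections 2 and 3 describe the underestimators and the algorithm, and Section 4 proves the main theorem. The remaining results are not needed for that proof. Section 5 bounds $P$ in terms of $\varepsilon$, and Section 6 counts linear programs. No result from the literature is assumed.

## 2. The linear underestimators

Multiply $\psi$ by $n/(\varepsilon\Delta\varphi)$, and multiply each coordinate $x_i$ by $(n\lambda_i/(2\varepsilon\Delta\varphi))^{1/2}$. Then $\psi$ is an affine function minus $\sum_i x_i^2$, the tolerance is $n$, and $R_x=\prod_i[0,b_i]$. The algorithm is unaffected by this change of units. Its rule of bisecting an edge whose length $w_i$ maximizes $\lambda_iw_i^2$ now selects a longest edge. We use these units unless stated otherwise.

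Write $z=(x,y)$. For a box $H=\prod_i[a_i,a_i+w_i]$, the algorithm uses the function

$$f_H(z)=\psi(z)+\sum_{i=1}^n(x_i-a_i)(x_i-a_i-w_i),\tag{1}$$

which is affine and equals $\psi$ when $x$ is a corner of $H$. The $i$th term of the sum is nonpositive on $H$ and is never less than $-w_i^2/4$. Hence

$$f_H(z)\le\psi(z)\ \text{ if }x\in H,\qquad\quad \psi(z)\le f_H(z)+\tfrac14\sum_i w_i^2\ \text{ for all }z.\tag{2}$$

Let $H_{i1}$ and $H_{i2}$ be the lower and upper halves of $H$ in direction $i$, which meet at $m_i=a_i+w_i/2$. Subtracting two instances of (1) gives

$$f_{H_{i1}}(z)-f_{H_{i2}}(z)=w_i(x_i-m_i).\tag{3}$$

## 3. The branch and bound algorithm

A subproblem has a working box $R$, a lower bound $L$, and a box $C\supseteq R$, called its *cell*, which records the branching constraints. Its linear programs are

$$\Gamma(H)=\min\{f_H(z): z\in\Omega,\ x\in C\}.$$

The first subproblem has $R=R_x$ and $L=-\infty$. Every cell containing $R_x$ gives it the feasible set $\Omega$. We choose $C=\prod_i[0,\max\{1,b_i\}]$, which has volume $P$.

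A subproblem also keeps an upper bound $U$, initially $+\infty$. After each linear program, $U$ is lowered to the value of $\psi$ at the optimal vertex found, if that value is smaller. Just before a test, $U$ may also be lowered to the value of a feasible point found elsewhere in the run. To *test* is to close the subproblem if $U\le L+n$. An infeasible subproblem has $\Gamma(R)=+\infty$ and closes at its first test.

**Alg($R,C,L$)**

1. Compute $\Gamma(R)$, set $L:=\max\{L,\Gamma(R)\}$, and test.
2. Compute the $2n$ values $\Gamma(R_{ij})$, set
$$L:=\max\Big\{L,\ \max_i\min\{\Gamma(R_{i1}),\Gamma(R_{i2})\}\Big\},$$
and test.
3. Eliminate some, possibly none, of the halves $R_{ij}$ with $\Gamma(R_{ij})>U$. If any are eliminated, replace $R$ by the intersection of the opposite halves and go to 2.
4. Cut both $R$ and $C$ by the hyperplane that bisects a longest edge of $R$. Replace the subproblem by the two resulting subproblems, each of which inherits $L$.

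In step 3, at most one half in each direction is eligible, since the smaller of the two values is at most $L<U-n$. Subproblems may be processed in any order or simultaneously. When none remains, the algorithm returns the point $v$ giving the least $U$, and the least lower bound $L_{\min}$, among the closed subproblems.

This description includes Alg2 of Phillips and Rosen, with steps 1–3 forming its subroutine Alg1. They eliminate a half when its value exceeds a particular threshold, and that threshold is at least $U$. They eliminate before testing, which makes no difference because the box of a closed subproblem is never used again. Their pruning is a successful test after $U$ has been lowered to the shared incumbent.

## 4. Convergence analysis

*The number of bisections.* Once $\Gamma(H)$ has been computed, (2) gives $U\le\Gamma(H)+\frac14\sum_iw_i^2$, where the $w_i$ are the edge lengths of $H$. If none exceeds 2, then $U\le\Gamma(H)+n$. Thus:

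$$\text{at a failed test, each box $H$ just evaluated with $\Gamma(H)\le L$ has an edge longer than 2.}\tag{4}$$

Steps 1 and 2 both supply such a box $H\subseteq R$. The edge bisected in step 4 is therefore longer than 2. The cut leaves a width greater than 1 on each side in $R$, and hence also in $C$. By induction, every edge of every cell has length at least 1. After $N$ bisections the initial cell has been divided into $N+1$ cells, each of volume at least 1. Hence $N+1\le P$.

*The elimination loop.* Since $|x_i-m_i|\le b_i$ on $\Omega$, equation (3) gives $|\Gamma(R_{i1})-\Gamma(R_{i2})|\le w_ib_i$. If a half is eliminated in direction $i$, then one of these two values exceeds $U$ and the other is below $U-n$, so $w_ib_i>n$. Each such elimination halves $w_i$. A subproblem therefore makes only finitely many eliminations, and the whole run is finite.

*The accuracy.* Fix an optimal point $z^*=(x^*,y^*)$. The first subproblem satisfies

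$$x^*\in R\quad\text{and}\quad L\le\psi^*.\tag{5}$$

In a subproblem satisfying (5), the point $z^*$ is feasible, so (2) gives $\Gamma(H)\le\psi^*\le U$ for every box $H$ containing $x^*$. In each direction some half of $R$ contains $x^*$. Thus steps 1 and 2 keep $L\le\psi^*$, step 3 keeps $x^*$ in $R$, and step 4 passes (5) to a child.

Some closed subproblem therefore satisfies (5), and $L_{\min}\le\psi^*$. The closed subproblem attaining $L_{\min}$ passed its test, so $\psi(v)\le L_{\min}+n$. Returning to the original units, we have proved

**Theorem 1.** *For problem SQ and any $\varepsilon>0$, every run of the algorithm ends after finitely many steps with a point $v\in\Omega$ such that*

$$L_{\min}\le\psi^*\le\psi(v)\le L_{\min}+\varepsilon\Delta\varphi.$$

*In particular, $\psi(v)-\psi^*\le\varepsilon\Delta\varphi$. The run makes at most $P-1$ bisections and creates at most $2P-1$ subproblems.*

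As in the original algorithm, $v$ is a vertex of $\Omega$ with the branching constraints added. If a vertex of $\Omega$ itself is wanted, one may minimize over $\Omega$ the tangent function of $\psi$ at $v$. By concavity, the resulting vertex is no worse than $v$.

## 5. Bounds in terms of the tolerance

Phillips and Rosen also state their counts using the following parameter, defined in the original units:

$$\sigma=\frac{\sum_i\lambda_i\beta_i^2}{\sum_i\lambda_i\beta_i^2(1+\eta_i)^2}\in[\tfrac14,1],\qquad \eta_i=\min\left\{1,\left|\frac{2c_i}{\lambda_i\beta_i}-1\right|\right\}.$$

Terms with $\beta_i=0$ are omitted. Their bound on the number of bisections is $(4n\sigma/\varepsilon)^{n/2}$. The next theorem removes a factor $n^{n/2}$. The estimate of $\Delta\varphi$ in its proof is due to Rosen and Pardalos (1986).

**Theorem 2.** *If $\varepsilon\ge\sigma$, the algorithm stops at its first test. If $0<\varepsilon<\sigma$, then $P\le(4\sigma/\varepsilon)^{n/2}$. In that case every run has fewer than $(4\sigma/\varepsilon)^{n/2}$ bisections and fewer than $2(4\sigma/\varepsilon)^{n/2}$ subproblems.*

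**Proof.** In the original units, let $p$ maximize $q_i$ on $[0,\beta_i]$, and let $r$ be an endpoint farthest from $p$. Then $|r-p|=(1+\eta_i)\beta_i/2$ and $q_i'(p)(r-p)\le0$. Hence

$$q_i(p)-q_i(r)\ge\tfrac12\lambda_i(r-p)^2=\tfrac18\lambda_i\beta_i^2(1+\eta_i)^2.$$

Summing gives $\Delta\varphi\ge\sum_i\lambda_i\beta_i^2/(8\sigma)$. Equivalently, $\sum_ib_i^2\le nt$, where $t=4\sigma/\varepsilon$.

If $t\le4$, the first test succeeds by (2). If $t>4$, then

$$\ln\max\{1,s\}\le\ln t-1+s/t\qquad(s\ge0),$$

because the right side is positive and is a tangent to the logarithm. Summing over $s=b_1^2,\dots,b_n^2$ gives $2\ln P\le n\ln t$. □

## 6. The number of linear programs

Computing $R_x$ and $\Delta\varphi$ takes $n+2$ linear programs. If step 2 is executed $K$ times in all, the total is therefore at most

$$(n+2)+(2P-1)+2nK.\tag{6}$$

Phillips and Rosen derived their count for runs without elimination. The next theorem recovers that count and shows that their bound in terms of $\sigma$ also holds when eliminations occur. For general runs, our bound in terms of $P$ is about twice theirs.

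**Theorem 3.** *A run solves at most $2(n+1)P-n+1$ linear programs if it makes no eliminations or if $n=1$. Every run solves at most $(4n+2)P-n+1$. If $0<\varepsilon<\sigma$, every run solves at most $2(n+1)(4n\sigma/\varepsilon)^{n/2}$.*

**Proof.** Put $\theta=0$ in the two special cases and $\theta=1$ otherwise. By (6), the first two assertions follow from $K\le(1+\theta)P-1$. The third then follows from Theorem 2, since $n^{n/2}\ge2$ for $n\ge2$.

For a box $R$ with edge lengths $w_j$, define the weighted volume

$$\Phi(R)=\Big(1+\frac\theta n\sum_j\min\{1,w_j\}\Big)\prod_j\max\{1,w_j\}.$$

It is nondecreasing in each $w_j$, and halving an edge of length at least 2 halves it. By (4), a failed test in step 1 implies $\Phi(R)>2$. Applying (4) to a half of $R$ across a longest edge shows that a failed test in step 2 implies $\Phi(R)>4$.

We first show that each return from step 3 to step 2 lowers $\Phi$ by at least 1. By monotonicity it suffices to consider one elimination, in a direction $i$ of width $w=w_i$. If $w\ge2$, then $\Phi$ is halved and the claim holds.

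Suppose that $w<2$ and, by symmetry, that $R_{i1}$ is eliminated. Let $z$ be the solution found for $R_{i2}$, and put $s=x_i-m_i$. We have $f_{R_{i1}}(z)>U$, $\psi(z)\ge U$ and $f_{R_{i2}}(z)<U-n$. Thus (3) and (1) give

$$ws>n,\qquad s(s-w/2)-\tfrac14\sum_{j\ne i}w_j^2<-n.$$

Since $s>n/w>w/4$, we have $s(s-w/2)>n^2/w^2-n/2$, and therefore

$$\sum_{j\ne i}w_j^2>\frac{4n^2}{w^2}+2n.$$

This is impossible for $n=1$, so $\theta=1$. With $V=\prod_{j\ne i}\max\{1,w_j\}$ we obtain

$$V^2\ge1+\sum_{j\ne i}(w_j^2-1)>\frac{4n^2}{w^2}.$$

Now $\Phi(R)=V(A\max\{1,w\}+w/n)$, where $A>0$ does not depend on $w$. Halving $w$ thus lowers $\Phi$ by at least $Vw/(2n)>1$, as claimed.

Next consider a subproblem about to execute step 2 with box $R$. We show by backward induction on the finite run that it and its descendants execute step 2 at most $\max\{1,\Phi(R)-1\}$ more times. If the test succeeds, the number is 1. Otherwise $\Phi(R)>4$, and the number is at most $1+(\Phi(R)-2)$ if an elimination follows, or $1+2(\Phi(R)/2-1)$ if a bisection follows. Both expressions equal $\Phi(R)-1$.

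Finally, either $K=0$, or $\Phi(R_x)>2$ and $K\le\Phi(R_x)-1$. In both cases $K\le(1+\theta)P-1$. □

## 7. Conclusions

Finite convergence of the Phillips–Rosen algorithm to any positive tolerance follows from formula (1). The sign of the added terms protects an optimal point, and their size prevents any cell from becoming thinner than one unit. The difference between the formulas for two halves ends the elimination loop. The number of subproblems is then bounded by comparing volumes, whatever the shape of the tree and the order in which it is explored.
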